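# Multi-Module Lot-Sizing in Serial Supply Chains: When Do Echelons Multiply the Exponent?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the multi-module capacitated lot-sizing problem, a plant with $n$ modules of time-invariant capacities meets demand over $T$ periods. The first exact algorithms take $O(T^{2n+3})$ time for one echelon and $O(T^{4n+4})$ time for two. We ask whether every further echelon must add a multiple of $n$ to the exponent.

For fixed $n$, concave costs that can be evaluated in constant time, and uncapacitated transportation, the answer is no. We solve two echelons in $O(T^{2n+3}\log T)$ time and any number $L$ of echelons in $O(LT^{2n+6})$ time. Both algorithms allow subcontracting and direct orders for full module loads at the plant. When such orders are allowed, the coefficient 2 of $n$ can be lowered for integer instances if and only if $(\min,+)$-convolution has a truly subquadratic algorithm.

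If instead every link is served by $n\ge3$ modules, the answer is yes: under the Strong Exponential Time Hypothesis, the exponent is at least $L(n-2)$.

**Keywords:** multi-module capacitated lot-sizing; serial supply chains; concave costs; $(\min,+)$-convolution; fine-grained complexity.

## 1 Introduction

Goods usually pass through several facilities between production and sale, so production, transportation and storage have to be planned together. In the multi-module capacitated lot-sizing problem (MCLS), the plant may run any subset of $n$ modules in each period. Anonymous (n.d.) solved MCLS in $O(T^{2n+3})$ time, and its two-echelon version with uncapacitated transportation (2E-MCLS) in $O(T^{4n+4})$ time.

The coefficient of $n$ doubles with the second echelon, and there is reason to expect further growth. The stock at each echelon can take on the order of $T^n$ values, so a dynamic program (DP) that tracks $L$ stocks has on the order of $T^{Ln}$ states. This leads to our question: *must the exponent grow like the product of the number of modules and the number of echelons?*

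### 1.1 Problem Definition

Echelon 1 is the plant and echelon $L\ge2$ is the retailer, which has demands $d_t\ge0$. The $L$-echelon problem (LE-MCLS) is

$$\text{Minimize}\quad \sum_{t=1}^T\Big(p_t(x_t)+\sum_{\ell=1}^{L-1}g^\ell_t(w^\ell_t)+\sum_{\ell=1}^{L}h^\ell_t(s^\ell_t)\Big)\tag{1a}$$

$$\text{s.t.}\quad s^\ell_{t-1}+w^{\ell-1}_t=w^\ell_t+s^\ell_t,\qquad 1\le \ell\le L,\ 1\le t\le T,\tag{1b}$$

$$w^0_t=x_t,\quad w^L_t=d_t,\quad s^\ell_0=s^\ell_T=0,\quad s^\ell_t\ge0,\quad w^1_t,\dots,w^{L-1}_t\ge0.\tag{1c}$$

Here $x_t$ is production, $w^\ell_t$ is the shipment leaving echelon $\ell$, and $s^\ell_t$ is stock. The functions $g^\ell_t$ and $h^\ell_t$ are concave on $\mathbb R_+$ and vanish at 0. They may include nonnegative setup costs.

Given capacities $C_1,\dots,C_n$, let

$$\Lambda(r)=\Big\{\sum_{i=1}^n\alpha_iC_i:\ \alpha\in\mathbb Z^n,\ |\alpha_i|\le r\Big\}.$$

A *mode* is a concave function on an interval $[u,u']$ or $[u,\infty)$ with $u,u'\in\Lambda(1)$, extended by $+\infty$ elsewhere. We assume that each $p_t$ is the pointwise minimum of a list of modes whose length is bounded in terms of $n$. This covers the production models of Anonymous (n.d.):

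- *Modules with concave costs.* Some cheapest way to produce a given quantity runs a set $S$ of modules at capacity and at most one further module $i$. Each pair $(S,i)$ gives a mode. For $L=2$ this is 2E-MCLS.
- *Subcontracting.* The further module may be an uncapacitated subcontractor.
- *Piecewise concave costs with breakpoints $C_1,\dots,C_n$.* Each piece is a mode.

Throughout, $n$ is fixed. An arithmetic operation, or an evaluation of a mode or cost function, takes constant time.

### 1.2 Two Variants

**(A) Direct orders.** In period $t$ the plant must also fill an order $o_t$ consisting of full module loads, that is, $o_t$ is the sum of a subset of the capacities. Let $x_t$ denote production minus $o_t$. The endpoints of the modes listed above remain in $\Lambda(1)$, so this variant is a case of (1).

**(B) Modules on every link.** Each of the flows $w^0_t,\dots,w^{L-1}_t$ is carried by its own $n$ modules, with capacities $C_1,\dots,C_n$. This variant is not a case of (1).

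**Remark 1.** Some restriction on direct orders is necessary. With one module, arbitrary $o_t\le C_1$ and prohibitive storage costs at the plant, the retailer faces arbitrary capacities $C_1-o_t$. That problem is NP-hard (Florian et al. 1980).

### 1.3 Contributions of This Paper

(i) We solve (1) for $L=2$ in $O(T^{2n+3}\log T)$ time (Theorem 2). This also improves the bound for the classical case $n=1$.

(ii) We solve (1) for every $L$ in $O(LT^{2n+6})$ time (Theorem 3). To our knowledge, no algorithm polynomial in $L$ was known for any $n\ge2$. For these $n$, the exponent is smaller than the earlier exponent for two echelons.

(iii) For $n\ge2$, 2E-MCLS with direct orders and general concave costs requires exponent at least $2n-2$, unless $(\min,+)$-convolution is truly subquadratic (Theorem 4). Conversely, a truly subquadratic convolution algorithm would lower the coefficient of $n$ for all $L$ at once (Corollary 1).

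(iv) For $n\ge3$, variant (B) requires exponent at least $L(n-2)$ under the Strong Exponential Time Hypothesis (SETH), even with setup and linear costs only (Theorem 5).

| Problem | Earlier bound | This paper |
|---|---|---|
| $L=2$, $n=1$ | $O(T^6)$, Hwang et al. (2016) | $O(T^5\log T)$ |
| $L=2$, $n\ge2$ | $O(T^{4n+4})$, Anonymous (n.d.) | $O(T^{2n+3}\log T)$ |
| any $L$, $n=1$ | $O(LT^8)$, Hwang et al. (2013) | the same |
| any $L$, $n\ge2$ | none known polynomial in $L$ | $O(LT^{2n+6})$ |

*Table 1: Running times for concave costs and uncapacitated transportation.*

**Organization of the rest of the paper.** Section 2 reviews related work. Sections 3 and 4 give the algorithms, Section 5 gives the lower bounds, and Section 6 concludes.

## 2 Literature Review

**One echelon.** Florian and Klein (1971) solved the problem with one constant capacity, and Koca et al. (2014) treated piecewise concave production costs. Mehiri et al. (2026) derive polynomial algorithms from grids of candidate values, and our set $\mathcal V$ below is of this kind. Monge matrix searching was brought to lot-sizing by Aggarwal and Park (1993). Papadopoulos (2026) applies it to piecewise concave production costs. Section 3 uses the same tool.

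**Serial supply chains.** Zangwill (1969) solved the uncapacitated problem. For one production module, van Hoesel et al. (2005) gave an $O(T^7)$ algorithm for two echelons, which Hwang et al. (2016) improved. Hwang et al. (2013) obtained the bound $O(LT^8)$ using basis paths. Theirs is the closest earlier result to Theorem 3.

Our proof of that theorem adapts the send-and-split method of Erickson et al. (1987) for planar networks. That method works with given supplies. Here the supplies are decisions, and the work lies in limiting the pairs of quantities that must be combined.

**Capacitated transportation and upstream demand.** Ahmed et al. (2016) study concave-cost flows in grids, with polynomial algorithms that require a fixed number of rows. Kulkarni and Bansal (online) treat two echelons with vehicles on both links. Zhang et al. (2012) consider upstream demand in the uncapacitated setting.

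**Lower bounds.** Heeger and Hermelin (2024) prove W[1]-hardness for a related scheduling problem with few distinct processing times. We use two published results, due to Cygan et al. (2019) and Abboud et al. (2022), which are stated in Section 5.

## 3 Exact Algorithm for Two Echelons

We first describe the structure of optimal solutions for every $L$. View (1) as a flow problem on the grid with nodes $(\ell,t)$, storage arcs $(\ell,t)\to(\ell,t+1)$, and transportation arcs $(\ell,t)\to(\ell+1,t)$. Plant node $(1,t)$ has supply $x_t$, and retailer node $(L,t)$ has supply $-d_t$.

The nodes

$$(L,T),\dots,(L,1),(1,1),\dots,(1,T)\tag{2}$$

lie in this cyclic order on the outer face. Hence two node-disjoint connected subgraphs cannot *interleave*: there are no four nodes in (2) that belong to them alternately.

**Definition 1 (Component).** A *component* of a solution is a connected component of the undirected graph formed by all grid nodes and the arcs with positive flow. The supplies in a component sum to zero.

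**Definition 2 (Fractional Period).** Period $t$ is *fractional* if $x_t\notin\Lambda(1)$. It belongs to the component of node $(1,t)$.

**Definition 3 (Cumulative Levels).** Let $D_t$, $X_t$ and $Y_t$ be the sums of $d_u$, $x_u$ and $w^1_u$ over $u\le t$. Put

$$\mathcal V=\{D_k+\lambda:\ 0\le k\le T,\ \lambda\in\Lambda(T)\}.$$

This set has $O(T^{n+1})$ elements.

**Theorem 1.** *Fix a mode for each period. Every vertex of the resulting feasible polytope has the following properties.*

*(a) The arcs with positive flow form a forest.*

*(b) Each component has at most one fractional period.*

*(c) $X_t\in\mathcal V$ for all $t$.*

*(d) If $L=2$, then $Y_t\in\mathcal V$ for all $t$.*

*Consequently, every feasible instance has an optimal solution satisfying (a)–(d).*

*Proof.* See Appendix A. □

**Lemma 1.** *Let $V\subset\mathbb R$ be a sorted set of $M$ numbers, let $F:V\to\mathbb R\cup\{\infty\}$, and let $\varphi$ be concave on an interval $I$. The values*

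$$\min\{F(v)+\varphi(u-v):\ v\in V,\ u-v\in I\},\qquad u\in V,$$

*can all be computed in $O(M\log M)$ time.*

*Proof.* Regard $u$ as a row and $v$ as a column, and delete the columns with $F(v)=\infty$. The admissible columns of each row are consecutive. Split them into $O(\log M)$ dyadic blocks and assign the row to these blocks.

A block and its assigned rows form a matrix with finite entries. For rows $u<u'$ and columns $v<v'$ of this matrix, concavity gives

$$\varphi(u-v)+\varphi(u'-v')\ge\varphi(u-v')+\varphi(u'-v).$$

The matrix is therefore Monge once its columns are reversed. The row minima of a Monge matrix can be found in time linear in its number of rows plus columns (Aggarwal et al. 1987). Over all blocks, these numbers sum to $O(M\log M)$. □

For $X,Y\in\mathcal V$, let $F_0(X,Y)$ be 0 at $(0,0)$ and $\infty$ elsewhere. For $t\ge1$, define

$$G_t(X,Y)=\min_{X'\in\mathcal V}\{F_{t-1}(X',Y)+p_t(X-X')\},\tag{3}$$

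$$F_t(X,Y)=h^1_t(X-Y)+h^2_t(Y-D_t)+\min_{Y'\in\mathcal V,\ Y'\le Y}\{G_t(X,Y')+g^1_t(Y-Y')\}.\tag{4}$$

Equation (4) applies when $D_t\le Y\le X$. Otherwise $F_t(X,Y)=\infty$.

**Theorem 2.** *For fixed $n$ and $L=2$, problem (1) can be solved in $O(T^{2n+3}\log T)$ time.*

*Proof.* By induction, $F_t(X,Y)$ is the least cost of a plan for periods $1,\dots,t$ whose cumulative levels lie in $\mathcal V$ and end at $(X,Y)$. By Theorem 1, the optimum is $F_T(D_T,D_T)$.

In each period, (3) requires one application of Lemma 1 for each $Y$ and each mode, and (4) requires one for each $X$. The total time is $O(T|\mathcal V|^2\log T)$. □

**Remark 2.** Fixing $Y_t=D_t$ gives the one-echelon problem with zero final stock, and the recursion then takes $O(T^{n+2}\log T)$ time. This is essentially the approach of Papadopoulos (2026). We record it only as a baseline: for one echelon, the coefficient of $n$ is at most 1.

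## 4 Exact Algorithm for Any Number of Echelons

Extending (3)–(4) would require one coordinate per echelon. We instead assemble the forest of Theorem 1 from its subtrees, each of which needs only one quantity in its state.

### 4.1 Terminals and quantities

Call the nodes in (2) *terminals*, and number them $-T+1,\dots,T$ in that order. Terminal $j\ge1$ is plant node $(1,j)$, and terminal $j\le0$ is retailer node $(L,1-j)$.

Put $\Pi_i=D_{-i}$ for $i\le0$ and $\Pi_i=X_i$ for $i>0$. The terminals in an interval $(i,j]$ then have total supply $\Pi_j-\Pi_i$. For a solution as in Theorem 1, this supply lies in

$$\mathcal Q=\{D_b-D_a+\lambda:\ 0\le a,b\le T,\ \lambda\in\Lambda(2T)\},$$

a set of size $O(T^{n+2})$.

A triple $(a,b,c)\in\{0,\dots,T\}^3$ is *allowed for $i$* if either

- $i\le0$ and $a=-i$, or
- $i>0$ and $b\in\{a,c\}$.

There are $O(T^2)$ allowed triples for each $i$.

### 4.2 Recursive equations

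For $q>0$, let $\delta_q(u,v)$ be the least cost of sending $q$ units along one directed path from $u$ to $v$, or $\infty$ if there is none. The empty path costs 0. For $q<0$, put $\delta_q(u,v)=\delta_{-q}(v,u)$. Put $\delta_0\equiv0$.

For $-T\le i<j\le T$, a grid node $v$ and $q\in\mathcal Q$, we define $G_{ij}(v,q)$ and $F_{ij}(v,q)$. Both price a plan in which the terminals $(i,j]$ deliver a net amount $q$ to $v$.

Suppose first that $j=i+1$. We set $G_{ij}(v,q)=p_j(q)$ if $j\ge1$ and $v$ is terminal $j$. We set $G_{ij}(v,-d_{1-j})=0$ if $j\le0$ and $v$ is terminal $j$. All other values are $\infty$.

For $j>i+1$, let

$$G_{ij}(v,q)=\min\big\{F_{im}(v,D_b-D_a+\lambda)+F_{mj}(v,D_c-D_b+\lambda')\big\}.\tag{5}$$

The minimum is over $i<m<j$, triples $(a,b,c)$ allowed for $i$, and $\lambda,\lambda'\in\Lambda(2T)$ with $D_c-D_a+\lambda+\lambda'=q$.

In both cases, let

$$F_{ij}(v,q)=\min_u\{G_{ij}(u,q)+\delta_q(u,v)\}.\tag{6}$$

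The tables are filled in order of increasing $j-i$.

### 4.3 Optimal solution and complexity analysis

The *$(\min,+)$-convolution* of sequences $(\alpha_i)$ and $(\beta_j)$ has entries $\min_{i+j=k}(\alpha_i+\beta_j)$.

**Theorem 3.** *For fixed $n$, problem (1) can be solved with $O(LT^6)$ $(\min,+)$-convolutions of length $O(T^n)$ and $O(LT^{n+6})$ further operations. In particular, it can be solved in $O(LT^{2n+6})$ time.*

*Proof.* Let $r=(L,T)$. We show that $F_{-T,T}(r,0)$ equals the optimum.

*The value is at least the optimum.* We claim that every finite entry is at least the cost of some nonnegative flow of the following kind. The plant terminals in $(i,j]$ have chosen supplies, whose costs are included. The retailer terminals in $(i,j]$ have their prescribed supplies. The amount $q$ is withdrawn at $v$, and there are no other supplies.

The claim holds for the initial values. Equation (5) adds two such flows, and (6) adds a path flow. A concave function vanishing at 0 is subadditive on $\mathbb R_+$, so a sum of flows costs at most the sum of their costs. The claim follows by induction. For the entry $F_{-T,T}(r,0)$, the flow is feasible for (1).

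*The value is at most the optimum.* Take an optimal solution as in Theorem 1, and extend its forest to a spanning tree of the grid by adding arcs with zero flow. Move each terminal to a new leaf, attached to its grid node and drawn in the outer face. Root the tree at $r$.

For a tree node $e$, let $S(e)$ be the set of terminals in its subtree. Every nonempty $S(e)$ is an interval. This is clear for the root and for the new leaves. For any other $e$, the first terminal lies outside $S(e)$, so a gap in $S(e)$ would make the subtree of $e$ and the rest of the tree interleave.

Write $q(I)$ for the total supply of an interval $I$. Arcs outside the tree carry no flow. Hence the edge above $e$ carries $|q(S(e))|$, towards the parent if $q(S(e))>0$ and away from it if $q(S(e))<0$. Subtrees without terminals carry no flow and can be ignored.

We prove the following from the leaves upward: for each grid node $v$ with $S(v)=(i,j]$, the value $F_{ij}(v,q(S(v)))$ is at most the cost of the arcs and terminals in the subtree of $v$.

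The children of $v$ partition $(i,j]$ into consecutive intervals $I_1,\dots,I_k$. For each $h$, the value $F_{I_h}(v,q(I_h))$ is at most the cost of the corresponding subtree together with its edge to $v$. For a terminal leaf, this is the initial value. For a grid child, it follows from the induction hypothesis by extending the path in (6) by one arc; if $q(I_h)=0$, nothing needs to be added.

Now merge the intervals from left to right, using (5) and $F\le G$. We must check that (5) includes the merge of $I=I_1\cup\dots\cup I_{h-1}=(i,m]$ with $I'=I_h=(m,j']$.

- Suppose $i\le0$. Take $a=-i$. By Theorem 1(c), there are $b$ and $c$ with $\Pi_m\in D_b+\Lambda(T)$ and $\Pi_{j'}\in D_c+\Lambda(T)$. Then $q(I)$ and $q(I')$ have the form required in (5).
- Suppose $i>0$. Both intervals contain only plant terminals. A component that does not contain $v$ and meets the subtree of a child lies entirely within that subtree, so it contributes zero supply. Thus $q(I)$ and $q(I')$ are sums of $x_t$ over disjoint sets of periods in the component of $v$. By Theorem 1(b), one of these sums has no fractional period and lies in $\Lambda(T)$. The other lies in $\mathcal Q$. Hence we can take $b=a$ or $b=c$.

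This completes the induction. At $v=r$ it gives the required inequality.

*Running time.* For fixed $i$, $j$ and $q$, equation (6) is evaluated for all $v$ by one sweep through the acyclic grid. These sweeps take $O(LT^{n+5})$ time in total.

In (5) there are $O(LT\cdot T^3\cdot T^2)$ choices of $v$, $(i,m,j)$ and $(a,b,c)$. For each choice, index $\lambda$ and $\lambda'$ by coefficient vectors in $\{-2T,\dots,2T\}^n$. Add $2T$ to each coordinate and read the vector as an integer in base $8T+1$. No carries occur when two such integers are added. The minimization is therefore one convolution of length $(8T+1)^n$, with unused positions set to $\infty$.

Finally, sort once the numbers $D_c-D_a+\sum_i\alpha_iC_i$ with $|\alpha_i|\le4T$. After this, each input and output of a convolution is located in the tables in constant time. An optimal plan is recovered by backtracking. □

## 5 Lower Bounds

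In this section, instances are *integer*: the data are integers, and the costs are integers at integer arguments. Let $W$ bound the absolute values of the data and of all finite costs at arguments of size at most $D_T+2T\sum_iC_i$. For problems on sequences, $W$ bounds the entries. The notation $\widetilde O$ hides factors polylogarithmic in $W$ and the size parameters. An algorithm for sequences of length $N$ is *truly subquadratic* if it takes $\widetilde O(N^{2-\eta})$ time for some $\eta>0$.

### 5.1 Two echelons with direct orders

Cygan et al. (2019) consider the problem of deciding, for three integer sequences of length $N$, whether $\alpha_i+\beta_j\le\gamma_{i+j}$ whenever $i+j<N$. They prove that a truly subquadratic algorithm for it yields one for $(\min,+)$-convolution. No such algorithm is believed to exist.

Negating the first two sequences and reversing the third reduces their problem to computing

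$$\mu=\min\{a^1(y_1)+a^2(y_2)+a^3(y_3):\ y\in\mathbb Z^3_+,\ y_1+y_2+y_3=N-1\}\tag{7}$$

for given sequences $a^1,a^2,a^3$ indexed by $0,\dots,N-1$.

An arbitrary sequence becomes concave when a large multiple of $y^2$ is subtracted. The main step of our reduction is to make the plant pay this convex term back, although all of its cost functions are concave.

**Theorem 4.** *Fix $n\ge2$ and $\varepsilon>0$. Suppose that 2E-MCLS with direct orders, $n$ modules and concave costs given by evaluation can be solved in $\widetilde O(T^{2n-2-\varepsilon})$ time. Then $(\min,+)$-convolution has a truly subquadratic algorithm.*

*Proof.* Consider an instance of (7) with $N\ge2$ and entries in $[-W,W]$. Put

$$B=\lceil N^{1/(n-1)}\rceil,\qquad H=3B^{n-1},\qquad K=2W.$$

The capacities are $H$ and $H+B^i$ for $0\le i\le n-2$. Form a list of $m=(n-1)(B-1)$ *steps*, containing each of these powers $B^i$ exactly $B-1$ times. Its subset sums are $0,\dots,B^{n-1}-1$.

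*The horizon.* There are three phases. Each phase has one block of two periods for every step in the list, followed by one *shipping period*. In a block with step $\sigma$:

- in the first period, only the module of capacity $H$ is *available*;
- in the second period, only the module of capacity $H+\sigma$ is available, and there is a direct order of size $H$.

No module is available in a shipping period. The retailer's only demand is $N-1$, in the last period. Thus $T=3(2m+1)=O(N^{1/(n-1)})$. Number the blocks $1,\dots,3m$.

*The costs.* The objective is $\Omega^2c_1+\Omega c_2+c_3$, with the following three parts.

- The cost $c_1$ is the sum of four quantities: the unused capacity of available modules with positive output, the output of unavailable modules, the shipments outside shipping periods, and the plant stock at the ends of shipping periods. It consists of setup and linear costs.
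- The cost $c_2$ charges a setup cost $3m-k$ for each module used in block $k$.
- In a block with step $\sigma$, the cost $c_3$ charges the plant holding cost $2K\sigma\min\{s,H\}$ in the first period, and the setup cost $K(\sigma^2+2\sigma H)$ for the module available in the second. In the shipping period of phase $r$, it charges the transportation cost
$$a^r(y)-a^r(0)-Ky^2,\qquad y=0,\dots,N-1,$$
interpolated and extended linearly.

The last function is concave, since its second differences are at most $4W-2K=0$. Every cost can be evaluated in constant time.

Choose an integer $\Omega$, polynomial in $N$ and $W$, that exceeds $4|c_2|$ and $4|c_3|$ on all feasible plans. The problem is a concave-cost network flow problem with integer data, so it has an integer optimum. That optimum minimizes $(c_1,c_2,c_3)$ lexicographically among integer plans.

*Minimizing $c_1$ and $c_2$.* If $c_1=0$, every module used is available and full. The steps of all three phases sum to less than $H$, and total production is $3mH+N-1$. Hence exactly $3m$ loads are produced.

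Let $\nu_k$ be the number of loads in the first $k$ blocks. The direct orders force $\nu_k\ge k$, and $c_2=\sum_{k<3m}\nu_k$. So the best possible plans use exactly one module in each block.

Such plans exist. They amount to choosing, in each phase $r$, a set of steps with sum $y_r$ and shipping $y_r$ at the end of the phase. Feasibility means $y_1+y_2+y_3=N-1$, and every triple in (7) arises in this way.

*The value of $c_3$.* In such a plan, a block with step $\sigma$ starts with plant stock $y<H$. If the first module is used, the block costs $2K\sigma H$ and ends with stock $y$. If the second is used, the block ends with stock $y+\sigma$ and costs

$$2K\sigma y+K\sigma^2+2K\sigma H=K\big((y+\sigma)^2-y^2\big)+2K\sigma H.$$

The blocks of phase $r$ therefore cost $Ky_r^2$ plus a known constant. This cancels the quadratic term in the transportation cost. Hence the optimum is $\mu$ plus a known constant.

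The assumed algorithm thus computes $\mu$ in $\widetilde O(N+N^{2-\varepsilon/(n-1)})$ time. □

**Remark 3.** Total production and total shipments are fixed, so linear terms can be added to make all costs nondecreasing. Three of the transportation costs have up to $N$ pieces. Theorem 4 therefore concerns costs given by evaluation, which is the model of Table 1. It makes no claim about costs with few pieces.

**Corollary 1.** *For integer instances with costs given by evaluation, the following are equivalent.*

*(a) $(\min,+)$-convolution has a truly subquadratic algorithm.*

*(b) There are constants $\gamma<2$ and $c$ such that, for every fixed $n$, problem (1) can be solved in $\widetilde O(LT^{\gamma n+c})$ time.*

*(c) There are constants $\gamma<2$ and $c$ such that, for every fixed $n$, 2E-MCLS with direct orders can be solved in $\widetilde O(T^{\gamma n+c})$ time.*

*Proof.* Theorem 3 shows that (a) implies (b), with infinite entries replaced by large integers. Statement (c) is a special case of (b). Given (c), choose $n\ge2$ with $\gamma n+c<2n-2$ and apply Theorem 4. □

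### 5.2 Modules on every link

Abboud et al. (2022) prove the following under SETH. For every $\varepsilon>0$ there is an $\eta>0$ such that Subset Sum with $N$ numbers and target $b$ cannot be solved in $O(b^{1-\varepsilon}2^{\eta N})$ time. We use this to show that Theorem 3 needs uncapacitated transportation.

**Theorem 5.** *Fix $L\ge1$, $n\ge3$ and $\varepsilon>0$. Under SETH, variant (B) cannot be solved in $\widetilde O(T^{L(n-2)-\varepsilon})$ time. This holds without direct orders and with setup and linear costs only.*

*Proof.* See Appendix B. □

**Remark 4.** The coefficient $L$ of $n$ is attained. Fix a mode for each link and period, and use cumulative link flows as variables. At a vertex, each variable is joined to some constant $D_k$ by a chain of tight difference constraints, so it lies in $D_k+\Lambda(LT)$. Applying Lemma 1 along each of the $L$ coordinates, as in (3)–(4), takes $O(T^{L(n+1)+1}\log T)$ time for fixed $L$ and $n$.

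## 6 Conclusion

Whether echelons multiply the exponent of multi-module lot-sizing depends on the transportation. With modules on every link they do, assuming SETH. With uncapacitated transportation, the coefficient of $n$ is at most 2 for a chain of any length.

When direct orders and general concave costs are allowed, this coefficient is exactly 2 unless $(\min,+)$-convolution is truly subquadratic. In that setting, the second echelon doubles the coefficient and later echelons leave it unchanged.

We have not proved that 2 is optimal without direct orders. For that case, Theorem 2 and the case $L=1$ of Theorem 5 place the coefficient for two echelons between 1 and 2 under SETH.

## References

Abboud A, Bringmann K, Hermelin D, Shabtay D (2022) SETH-based lower bounds for Subset Sum and bicriteria path. *ACM Transactions on Algorithms* 18(1).

Aggarwal A, Klawe MM, Moran S, Shor P, Wilber R (1987) Geometric applications of a matrix-searching algorithm. *Algorithmica* 2:195–208.

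Aggarwal A, Park JK (1993) Improved algorithms for economic lot size problems. *Operations Research* 41(3):549–571.

Ahmed S, He Q, Li S, Nemhauser GL (2016) On the computational complexity of minimum-concave-cost flow in a two-dimensional grid. *SIAM Journal on Optimization* 26(4).

Anonymous (n.d.) Multi-module capacitated lot-sizing problem, and its generalizations with two-echelons and piecewise concave production costs. Manuscript.

Cygan M, Mucha M, Węgrzycki K, Włodarczyk M (2019) On problems equivalent to (min,+)-convolution. *ACM Transactions on Algorithms* 15(1).

Erickson RE, Monma CL, Veinott AF (1987) Send-and-split method for minimum-concave-cost network flows. *Mathematics of Operations Research* 12(4):634–664.

Florian M, Klein M (1971) Deterministic production planning with concave costs and capacity constraints. *Management Science* 18(1):12–20.

Florian M, Lenstra JK, Rinnooy Kan AHG (1980) Deterministic production planning: Algorithms and complexity. *Management Science* 26(7):669–679.

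Heeger K, Hermelin D (2024) Minimizing the weighted number of tardy jobs is W[1]-hard. arXiv:2401.01740.

Hwang HC, Ahn HS, Kaminsky P (2013) Basis paths and a polynomial algorithm for the multistage production-capacitated lot-sizing problem. *Operations Research* 61(2):469–482.

Hwang HC, Ahn HS, Kaminsky P (2016) Algorithms for the two-stage production-capacitated lot-sizing problem. *Journal of Global Optimization* 65(4):777–799.

Koca E, Yaman H, Aktürk MS (2014) Lot sizing with piecewise concave production costs. *INFORMS Journal on Computing* 26(4):767–779.

Kulkarni K, Bansal M (online) Transportation and inventory planning in serial supply chain with heterogeneous capacitated vehicles. *Management Science*, doi:10.1287/mnsc.2022.04106.

Mehiri EM, Absi N, Suzanne E (2026) Grid theory and polynomiality in dynamic lot-sizing. arXiv:2610.03559.

Papadopoulos K (2026) Monge matrix searching for lot sizing with piecewise-concave production costs. arXiv:2610.03277.

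van Hoesel S, Romeijn HE, Romero Morales D, Wagelmans APM (2005) Integrated lot sizing in serial supply chains with production capacities. *Management Science* 51(11):1706–1719.

Zangwill WI (1969) A backlogging model and a multi-echelon model of a dynamic economic lot size production system—a network approach. *Management Science* 15(9):506–527.

Zhang M, Küçükyavuz S, Yaman H (2012) A polyhedral study of multiechelon lot sizing with intermediate demands. *Operations Research* 60(4):918–935.

## Appendices

### A Proof of Theorem 1

The $x_t$ are bounded below and sum to $D_T$, and the grid is acyclic. The feasible set for fixed modes is therefore a polytope. The objective is concave on it and attains its minimum at a vertex. It remains to prove (a)–(d) for a vertex.

**(a) and (b).** If the arcs with positive flow contained an undirected cycle, we could push a small amount around it in either direction.

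If a component had two fractional periods, both production quantities would be interior to the intervals of their modes. We could then move a small amount of production from either period to the other, adjusting the flow on the path between them. Neither change is possible at a vertex.

**(c).** Call a component *through* if it contains both a plant node and a retailer node. Every other component has zero demand.

Let $(1,t),(L,u)$ lie in one through component and $(1,t'),(L,u')$ in another. The components do not interleave, so $t<t'$ if and only if $u<u'$. This holds for all such choices of nodes. Hence the through components can be ordered so that all plant nodes of an earlier one precede those of a later one, and likewise for retailer nodes.

Fix a period $\tau$. For a component $K$, let $d_K$ be its demand. Let $x^-_K$ and $x^+_K$ be the sums of $x_t$ over its plant nodes with $t\le\tau$ and $t>\tau$, respectively. Then $x^-_K+x^+_K=d_K$.

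Let $\mathcal K$ consist of the components that have a fractional period $t\le\tau$ or have no plant node after $\tau$. Then

$$X_\tau=\sum_{K\in\mathcal K}d_K-\sum_{K\in\mathcal K}x^+_K+\sum_{K\notin\mathcal K}x^-_K .$$

By (b), the last two sums involve only nonfractional periods, each at most once. Their combined contribution lies in $\Lambda(T)$.

A through component in $\mathcal K$ has a plant node $(1,t)$ with $t\le\tau$, so all earlier through components also belong to $\mathcal K$. The first sum therefore equals $D_k$ for some $k$. Thus $X_\tau\in\mathcal V$.

**(d).** We may assume $0<Y_t<D_T$. Let $t_1$ be the last period up to $t$ with a positive shipment, and let $t_2$ be the first such period after $t$. Then $Y_u=Y_t$ for $t_1\le u<t_2$.

The two shipment arcs and the storage arcs between them form a cycle. By (a), there is a $u$ in this range with $s^1_u=0$ or $s^2_u=0$. Hence $Y_t=X_u$ or $Y_t=D_u$, and both lie in $\mathcal V$. □

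### B Proof of Theorem 5

**Splitting the numbers.** Take a Subset Sum instance with positive integers $a_1,\dots,a_N\le b$ and target $b$. Let $B$ be the least integer with $B^{L(n-2)}>b$, and put $R=B^{n-2}$. Write

$$a_j=\sum_{\ell=1}^La_j^\ell R^{\ell-1},\qquad 0\le a^\ell_j<R.$$

The digit sums $(b^1,\dots,b^L)$ of a solution satisfy $0\le b^\ell<NR$ and $\sum_\ell b^\ell R^{\ell-1}=b$. There are at most $N^L$ such vectors, since each entry is determined modulo $R$ by the preceding entries.

For each of these vectors, we build an instance that decides whether some set $J$ satisfies

$$\sum_{j\in J}a^\ell_j=b^\ell,\qquad \ell=1,\dots,L.\tag{8}$$

Expand each $a^\ell_j$ and each $b^\ell$ as a sum of at most $nNB$ terms from $\{B^0,\dots,B^{n-3}\}$, with repetitions allowed. Put

$$M=LnNB,\qquad T=(N+1)(M+1),\qquad E=TR,\qquad H=4LTE.$$

The capacities are $H$, $MH$, and $H+B^i$ for $0\le i\le n-3$. Link $\ell$ denotes the link into echelon $\ell$, so link 1 is production.

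**The horizon.** There are $N+1$ blocks of $M+1$ periods. In the first period of a block $j\le N$, only the module $MH$ is available on each link. In the first period of block $N+1$, no module is available. In every other period, exactly one module is available on each link:

- In block $j\le N$, each term $B^i$ of each $a^\ell_j$ has its own period. In it, links $1,\dots,\ell$ have capacity $H+B^i$ and the other links have capacity $H$.
- In block $N+1$, each term $B^i$ of each $b^\ell$ has its own period. In it, links $1,\dots,\ell$ have capacity $H$ and the other links have capacity $H+B^i$.
- In the remaining periods, all links have capacity $H$.

Demand $MH$ occurs at the end of each block. The last demand is increased by $\sum_\ell b^\ell$, which is at most $E$.

**The costs.** Let $c_1$ be the unused capacity of available modules with positive flow, plus the flow on unavailable modules. Let $c_2$ be the total stock at echelons $1,\dots,L-1$ over all periods, plus the retailer's stock at the ends of blocks.

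The objective $Hc_1+c_2$ consists of setup and linear costs. Its negative linear terms can be removed, because the total flow on each link is fixed. We claim that a plan of cost at most $H/2$ exists if and only if (8) has a solution.

**Regular plans.** For $J\subseteq\{1,\dots,N\}$, define the following choice of full loads on all links. In a block $j\le N$ outside $J$, use only the first period. In every other block, use all of the last $M$ periods.

A block $j\in J$ raises the stock of echelon $\ell$ by $a^\ell_j$. A block $j\le N$ outside $J$ leaves it unchanged, and block $N+1$ lowers it by $b^\ell$. Thus the final stocks vanish exactly when (8) holds.

In that case, all stocks are nonnegative, and each stock counted in $c_2$ is at most $NR\le E$. The plan is feasible and costs at most $LTE\le H/2$.

**Cheap plans are regular.** Suppose that the optimum is at most $H/2$, and take an integer optimal plan. Then $c_1=0$, so all modules used are available and full.

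Count a load $MH$ as $M$ units and any other load as one unit. Let $u^\ell_t$ be the number of units on link $\ell$ up to period $t$. The cumulative flow on this link lies in $[Hu^\ell_t,\ Hu^\ell_t+E]$.

Each stock counted in $c_2$ lies in $[0,H/2]$, and $E\le H/4$. It follows that $u^1_t=\dots=u^L_t$ for every $t$, and that the common value is $jM$ at the end of block $j$. Hence all links are used in the same periods, and each block uses either only its first period or all of its other $M$ periods. The plan is regular, so (8) has a solution.

**Running time.** We have $T=O(N^2b^{1/(L(n-2))})$, and all numbers are polynomial in $N$ and $b$. We may assume that the exponent $L(n-2)-\varepsilon$ is at least 1, since any algorithm must read its input. An algorithm with this exponent would solve Subset Sum in $N^{O(1)}b^{1-\varepsilon'}$ time for some $\varepsilon'>0$, including the time to build the instances. By the result of Abboud et al. (2022), this contradicts SETH. □
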